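# Causal Inference Task Affinity with Many Treatments: The Optimal Polynomial-Time Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Inference Task Affinity (CITA) of Aloui, Dong, Le and Tarokh compares two treatment effect tasks by minimizing a distance between Fisher matrices over all $m!$ relabelings of the treatments. We determine how accurately it can be computed in polynomial time. Suppose that the source network has $D\le m$ shared parameters and treatment heads of any size, and that each treatment carries an $O(1/m)$ share of the Fisher information. A convex relaxation then gives CITA up to an additive error of order
$$\min\{D/\sqrt m,\ (D/m)^{1/4}\}.$$
For diagonal Fisher matrices the error is of order $\sqrt{D/m}$. Both rates are optimal: whenever $D$ is at least a fixed power of $m$, it is NP-hard to distinguish zero from a small constant multiple of the rate. Thus additional treatments make CITA easier to approximate.

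## 1 Introduction

A laboratory that has screened thousands of compounds would like to reuse one of its outcome models on a new cell line or a new compound library. To choose the model, it needs a measure of task similarity that ignores how the treatments are numbered. Aloui et al. (2023) introduced CITA for this purpose in the context of Individual Treatment Effect (ITE) estimation. They evaluate it by trying every permutation of the labels, and they note that this is an obstacle when treatments are numerous.

We ask whether many treatments really make the problem harder. The number of permutations grows, but each label matters less, so one might hope to replace permutations by fractional assignments. The difficulty is that labels cannot be changed one at a time. Moving one label displaces another, and a long chain of small treatments can act as a single large one. We quantify this tradeoff up to constants. Our contributions are as follows.

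1. We prove that it is NP-hard to approximate CITA beyond the rates in the abstract (Theorem 4.1).
2. We find the sharp error of rounding a doubly stochastic matrix to a permutation in matrix Hellinger distance (Theorem 4.2).
3. We give a polynomial-time estimate of CITA that matches the lower bound. Its error does not depend on the sizes of the heads (Theorem 4.4).

## 2 Related Work

CITA builds on the Fisher task affinity of Le et al. (2022). They avoid enumerating permutations by matching class centroids, without a guarantee relative to the best permutation. We know of no earlier approximation guarantee or hardness result for CITA.

For diagonal matrices without normalization, the affinity is a monotone submodular function of a perfect matching. For general functions of this kind, Chekuri et al. (2026) obtain the ratio $\Omega(m^{-\epsilon})$ in polynomial time and $\Omega(1/\log m)$ in quasi-polynomial time, with nearly matching conditional hardness for the latter. Such ratios do not give a vanishing error. Neither do the classical Shapley–Folkman bounds (Aubin and Ekeland, 1976), because a permutation has as many coupling constraints as labels.

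Our rounding draws on two lines of work. The first cuts alternating paths at random and swaps the pieces (Arora et al., 2002; Chekuri et al., 2011; see also Bansal, 2019, and Breitung et al., 2026). Lemma A.3 is a second-moment version of the swap rounding of Chekuri et al. (2011). The second uses the splitting theorems of Hobby and Rice (1965) and Stromquist and Woodall (1985), which Grandoni et al. (2014) applied to matchings with a constant number of budgets. Lemma A.2 adapts the Stromquist–Woodall argument, and its algorithmic substitute follows Alon and Graur (2020). Our lower bound is in the spirit of the hardness of discrepancy (Charikar et al., 2011).

## 3 Mathematical Background

### 3.1 Representation Learning and Fisher Matrices

There are $m\ge2$ treatments. A TARNet (Shalit et al., 2017) predicts the outcome of a unit $x$ under treatment $b$ as $h_b(\Phi(x))$. The representation $\Phi$ has $D\ge1$ *shared* parameters, and each head $h_b$ has its own parameters.

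Let $g(x,b,y)$ be the gradient of the negative log-likelihood at the source weights. It vanishes on all heads other than $b$. For source and target datasets of sizes $n_s$ and $n_t$, put
$$F_b=\frac1{n_s}\sum_{\text{source } i:\ a_i=b}g(x_i,b,y_i)g(x_i,b,y_i)^\top,\qquad G_{ab}=\frac1{n_t}\sum_{\text{target } i:\ a_i=a}g(x_i,b,y_i)g(x_i,b,y_i)^\top .$$
These matrices, with rational entries, are the input. The source Fisher matrix is $F=\sum_bF_b$. The target Fisher matrix under a relabeling $\sigma$ is $G_\sigma=\sum_aG_{a\sigma(a)}$.

For any array $(P_{ab})$ and matrix $z$, write $P_z=\sum_{a,b}z_{ab}P_{ab}$. We identify permutations with their matrices, and write $\mathcal B$ for the set of doubly stochastic matrices.

### 3.2 Causal Inference Task Affinity

For positive semidefinite $P,Q$, let $H(P,Q)=\|P^{1/2}-Q^{1/2}\|_F$. As in Le et al. (2022), Fisher matrices are normalized to unit trace, so that distances lie in $[0,1]$.

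**Definition 3.1 (CITA).**
$$d(F,G)=\frac1{\sqrt2}H\Big(\frac F{\operatorname{tr}F},\frac G{\operatorname{tr}G}\Big),\qquad \mathrm{CITA}=\min_\sigma d(F,G_\sigma).$$
This is the *full* version. In the *diagonal* version, which follows the implementation of Le et al., every $F_b$ and $G_{ab}$ is replaced by its diagonal.

**Definition 3.2 (Balance).** An instance with $F$ and all $G_\sigma$ nonzero is *$\kappa$-balanced* if, for all $a,b$,
$$\operatorname{tr}F_b\le\frac\kappa m\operatorname{tr}F,\qquad \operatorname{tr}G_{ab}\le\frac\kappa m\min_\sigma\operatorname{tr}G_\sigma .$$

This holds with constant $\kappa$ when the groups have comparable sizes and their mean squared gradient norms, under each head, are comparable. We rescale so that $\operatorname{tr}F=\min_\sigma\operatorname{tr}G_\sigma=1$. Our results involve the rate
$$\rho=\rho(D,m)=\begin{cases}\min\{D/\sqrt m,\ (D/m)^{1/4}\}&\text{in the full version},\\ \sqrt{D/m}&\text{in the diagonal version}.\end{cases}$$
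The letters $c,C$ denote positive universal constants.

## 4 Theoretical Framework

We begin with the lower bound, then give a general rounding theorem, and finally apply it to TARNet. Proofs are in the Appendix.

### 4.1 The Challenge of Computing CITA

**Theorem 4.1.** *Fix $\beta\in(0,1]$ and a polynomial-time computable integer function $D(m)$ with $m^\beta\le D(m)\le m$. In either version, it is NP-hard to distinguish*
$$\mathrm{CITA}=0\qquad\text{from}\qquad \mathrm{CITA}\ge c\,\rho(D(m),m).$$
*This holds for 1-balanced instances that come from a linear TARNet at a global minimum of its source loss.*

The reduction also shows that some balance assumption is necessary. Without one, constant additive error is NP-hard already for $D=\lceil m^\beta\rceil$ (Remark A.1).

### 4.2 General Rounding Bounds

**Theorem 4.2.** *Let $P_{ab}$, $a,b\in[m]$, be positive semidefinite $k\times k$ matrices of trace at most one, spanning a space of dimension $N$. Let $z\in\mathcal B$.*

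1. *Some permutation $\sigma$ satisfies $H(P_\sigma,P_z)^2\le42N$. One with $H(P_\sigma,P_z)^2\le CN\log m$ can be found in polynomial time.*
2. *A random permutation with $\mathbb E\,H(P_\sigma,P_z)^2\le40\sqrt{km}$ can be sampled in polynomial time.*

The squared error is therefore $O(\min\{k^2,\sqrt{km}\})$ in general and $O(k)$ for diagonal matrices. Both orders are attained for all $C\le k\le m$ (Remark A.1).

### 4.3 Bounds for Networks with Treatment Heads

Applied directly to $(G_{ab})$, Theorem 4.2 is vacuous, since the heads alone have at least $m$ parameters. However, a permutation uses each head exactly once. This allows the heads to enter as a linear assignment cost.

Let $T$ and $T_{ab}$ be the shared blocks of $F$ and $G_{ab}$. Let $K_b$ and $K_{ab}$ be their blocks for head $b$. For $z\in\mathcal B$, define $\tau(z)=\operatorname{tr}G_z\in[1,\kappa]$ and
$$\Psi(z)=\operatorname{tr}\big(T^{1/2}T_z^{1/2}\big)+\sum_{a,b}z_{ab}\operatorname{tr}\big(K_b^{1/2}K_{ab}^{1/2}\big),\qquad \delta(z)=\Big(1-\frac{\Psi(z)}{\sqrt{\tau(z)}}\Big)^{1/2}.$$
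The function $\Psi$ is concave because the square root is operator concave. Identity (4) below shows that $\delta(z)\in[0,1]$. The definition ignores the blocks linking the heads to the shared parameters, and the next lemma bounds the resulting error.

**Lemma 4.3.** *In a $\kappa$-balanced instance, $|d(F,G_\sigma)-\delta(\sigma)|\le4\sqrt{\kappa D/m}$ for every permutation $\sigma$.*

**Theorem 4.4 (Computability of CITA).** *In either version, every $\kappa$-balanced instance with $D\le m$ satisfies*
$$\Big|\mathrm{CITA}-\min_{z\in\mathcal B}\delta(z)\Big|\le C\sqrt\kappa\,\rho(D,m),$$
*and CITA can be estimated to this accuracy in deterministic polynomial time. Moreover, a randomized polynomial-time algorithm outputs a permutation with*
$$\mathbb E\,d(F,G_\sigma)\le\mathrm{CITA}+C\sqrt\kappa\,\min\{\rho\sqrt{\log m},\ (D/m)^{1/4}\}.$$

For bounded $\kappa$ and $m^\beta\le D\le m$, the optimal polynomial-time error is therefore $\Theta(\rho)$ unless P = NP. The full version changes regime at $m=D^3$. It reaches error $\varepsilon$ once $m\gtrsim\min\{D^2/\varepsilon^2,\ D/\varepsilon^4\}$, whereas the diagonal version needs only $m\gtrsim D/\varepsilon^2$.

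## 5 Task-Aware Transfer without Enumeration

**Algorithm 1: Source selection with many treatments**

1. For each source and each $s\in\{0,m^{-2},2m^{-2},\dots,1\}$, maximize the concave function $2s\Psi(z)-s^2\tau(z)$ over $\mathcal B$ to accuracy $m^{-2}$.
2. For each source, let $\hat z$ be the solution with the smallest $\delta$. Use $\delta(\hat z)$ as the estimate of CITA.
3. Select the source with the smallest estimate.
4. Round its $\hat z$ by both procedures of Theorem 4.2, applied to the array (5) below, and keep the better permutation.
5. Relabel the target data and fine-tune the selected model.

By Theorem 4.4, the CITA of the selected source is within $C\sqrt\kappa\rho$ of the smallest one. For wide networks, $D$ can be replaced by the dimension of a subspace containing most of the gradient mass.

**Corollary 5.1.** *Let $\Pi$ be a given orthogonal projection of rank $r\in[1,m]$ on the shared parameters (a coordinate projection in the diagonal version). Suppose that a $\kappa$-balanced instance satisfies $\operatorname{tr}((I-\Pi)T)\le\eta$ and $\operatorname{tr}((I-\Pi)T_\sigma)\le\eta\operatorname{tr}G_\sigma$ for all $\sigma$, where $\eta\le1/2$. Then, for any $D$, CITA can be estimated in polynomial time within $C\sqrt\kappa\,\rho(r,m)+4\sqrt\eta$.*

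## 6 Conclusion

For balanced tasks, we determined the polynomial-time accuracy of CITA up to constant factors and showed that a convex relaxation attains it. The matching bounds concern the value of CITA, which is what source selection uses. For finding a relabeling they also match in the full version when $m\le D^3$, and otherwise a factor of at most $\sqrt{\log m}$ remains. We have not optimized the dependence on $\kappa$, and we do not address how well CITA predicts counterfactual loss.

## References

- N. Alon, A. Graur (2020). Efficient splitting of measures and necklaces. arXiv:2006.16613.
- A. Aloui, J. Dong, C. P. Le, V. Tarokh (2023). Transfer learning for individual treatment effect estimation. *UAI*.
- H. Araki, S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- S. Arora, A. Frieze, H. Kaplan (2002). A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.* 92.
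- J.-P. Aubin, I. Ekeland (1976). Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1.
- N. Bansal (2019). On a generalization of iterated and randomized rounding. *STOC*.
- J. Breitung, T. Gervens, M. Grohe (2026). Graph similarity meets optimal transport. arXiv:2611.05048.
- M. Charikar, A. Newman, A. Nikolov (2011). Tight hardness results for minimizing discrepancy. *SODA*.
- C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, R. Zenklusen (2026). Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696.
- C. Chekuri, J. Vondrák, R. Zenklusen (2011). Multi-budgeted matchings and matroid intersection via dependent rounding. *SODA*.
- U. Feige (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.
- F. Grandoni, R. Ravi, M. Singh, R. Zenklusen (2014). New approaches to multi-objective optimization. *Math. Program.* 146.
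- C. Hobby, J. Rice (1965). A moment problem in $L_1$ approximation. *Proc. AMS* 16.
- C. P. Le, J. Dong, M. Soltani, V. Tarokh (2022). Task affinity with maximum bipartite matching in few-shot learning. *ICLR*.
- R. Powers, E. Størmer (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16.
- U. Shalit, F. Johansson, D. Sontag (2017). Estimating individual treatment effect: generalization bounds and algorithms. *ICML*.
- W. Stromquist, D. Woodall (1985). Sets on which several measures agree. *J. Math. Anal. Appl.* 108.

# Appendix

## A Proofs of Theorems

We use four published results.

- **Powers–Størmer.** $H(P,Q)^2\le\|P-Q\|_1$, where $\|\cdot\|_1$ is the trace norm.
- **Araki–Yamagami.** $H(BB^\top,B'B'^\top)\le\sqrt2\,\|B-B'\|_F$.
- **Hobby–Rice.** For an integrable $\mathbb R^N$-valued function $w$ on an interval, some $\{0,1\}$-valued step function $u$ with at most $N$ jumps satisfies $\int uw=\frac12\int w$.
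- **Gap 3SAT-5** (Feige, 1998). Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\epsilon_0$ fraction of the clauses.

We also need two elementary bounds. Let $(u_i,p_i)$ and $(v_j,q_j)$ be orthonormal eigenpairs of $P$ and $Q$. Then
$$u_i^\top(P-Q)v_j=(\sqrt{p_i}+\sqrt{q_j})\,u_i^\top(P^{1/2}-Q^{1/2})v_j.$$
Summing squares gives
$$\|P-Q\|_F\le\big(\|P\|_{op}^{1/2}+\|Q\|_{op}^{1/2}\big)H(P,Q),\tag1$$
and, for invertible $Q$,
$$H(P,Q)\le\|(P-Q)Q^{-1/2}\|_F.\tag2$$
In the algorithms, irrational quantities are computed to sufficiently small inverse-polynomial error.

### A.1 Proof of Theorem 4.1

Each Boolean variable will be a long alternating cycle. A relabeling must either pay for breaking many cycles or behave like a truth assignment.

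**Parameters.** Put $n=\lfloor(D-4)/2\rfloor$. Let $R^*=\min\{n^2,\lfloor\sqrt{Dm}/10\rfloor\}$ in the full version and $R^*=\min\{n,\lfloor m/10\rfloor\}$ in the diagonal version.

Given a gap formula, choose $m$ polynomially large so that $R^*$ is at least its number of clauses. This is possible because $D\ge m^\beta$. Taking disjoint copies, we may assume that the formula has $R\in[R^*/2,R^*]$ clauses. Put $L=\lfloor m/(5R)\rfloor\ge2$ and $\Delta=\lceil R/n\rceil$. We have $\Delta=O(\sqrt{m/D})$ in the full version and $\Delta=1$ in the diagonal version. In both,
$$R/m\ge c\rho^2,\qquad 1/\Delta\ge c\rho^2,\qquad L\ge m/(10R).\tag3$$

**Vectors.** Assign to the clauses distinct edges $\{u_r,v_r\}$ of the complete bipartite graph on $n+n$ coordinates, with maximum degree at most $\Delta$. A decomposition of that graph into perfect matchings provides such edges.

In the full version let $w_r^\pm=(e_{u_r}\pm e_{v_r})/\sqrt2$. In the diagonal version let $w_r^+=e_{u_r}$ and $w_r^-=e_{v_r}$. Put $W_r^\pm=w_r^\pm(w_r^{\pm})^\top$ and $E_r=W_r^+-W_r^-$. In both cases,
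$$\langle W_{r'}^\pm,E_r\rangle=\pm\mathbf 1\{r=r'\},\qquad \sum_r(W_r^++W_r^-)\preceq\Delta I.$$
In particular, the $E_r$ are orthogonal and have squared norm 2. Define $W^\circ$ and $W^\bullet$ in the same way as $W_r^+$, on two further disjoint pairs of coordinates.

**The instance.** Give each clause five slots: its three literals and two new slack variables. The slack variables can be set to make exactly three slots true if and only if the clause is satisfied.

A variable occupying $j$ slots receives $jL$ target labels and $jL$ source labels, each indexed by $\mathbb Z_{jL}$. Attach $L$ of its target labels to each slot. Consider a target label $i$ attached to a slot of clause $r$.

- If the slot is true when the variable is true, set $G_{i,i}=W_r^+/m$ and $G_{i,i+1}=W_r^-/m$.
- Otherwise, set $G_{i,i}=W_r^-/m$ and $G_{i,i+1}=W_r^+/m$.

The two perfect matchings of this cycle thus encode the two truth values. Pair the remaining $m-5RL$ target and source labels, and give these pairs $W^\bullet/m$. Every other $G_{ab}$ takes the *default* value $W^\circ/m$. Finally, let
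$$F=\frac Lm\sum_r(3W_r^++2W_r^-)+\frac{m-5RL}m\,W^\bullet .$$
This is a sum of $m$ rank-one matrices of trace $1/m$, which we take as the $F_b$. The instance is 1-balanced, and every $G_\sigma$ has trace one.

**Completeness.** A satisfying assignment with suitable slack values gives $G_\sigma=F$.

**Soundness.** Suppose that every assignment falsifies at least $\epsilon_0R$ clauses, and let $\sigma$ use $J$ default entries. The matrices $F$ and $G_\sigma$ are block diagonal with respect to the clause coordinates and the two further pairs. The block of $W^\circ$ gives
$$H(F,G_\sigma)^2\ge J/m.$$

Now suppose $J\le\epsilon_0R/10$. Call a variable *broken* if one of its target labels uses a default entry. An unbroken variable uses one of the two matchings of its cycle, so it has a truth value. At most $5J$ clauses contain a broken variable. Hence at least $\epsilon_0R/2$ clauses have no broken variable and at most two true slots.

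For each such clause, $\langle G_\sigma,E_r\rangle\le-L/m$ and $\langle F,E_r\rangle=L/m$. Let $F'$ and $G'$ be the blocks on the clause coordinates. Bessel's inequality gives
$$\|F'-G'\|_F^2\ge\epsilon_0RL^2/m^2.$$
Both blocks have operator norm at most $5L\Delta/m$. By (1) and (3),
$$H(F,G_\sigma)^2\ge\frac{\epsilon_0RL}{20\Delta m}\ge\frac{\epsilon_0}{200\Delta}.$$
Whatever the value of $J$, we conclude that
$$2\,d(F,G_\sigma)^2\ge\min\Big\{\frac{\epsilon_0R}{10m},\frac{\epsilon_0}{200\Delta}\Big\}\ge c\rho^2 .$$

**Realization by a network.** Write $F_b=f_bf_b^\top/m$ and $G_{ab}=w_{ab}w_{ab}^\top/m$. Take covariates $X\in\mathbb R^{m\times D}$, representation $\Phi(X)=X\theta$, heads $h_b(\phi)=\langle\nu_b,\phi\rangle$ and Gaussian loss. Set $\theta=0$ and $\nu_b=e_b$. The head gradients vanish, and the shared gradient is $-yX^\top e_b$.

The source has one covariate value, whose row $b$ is $f_b^\top$. It is observed twice in each group, with outcomes $\pm1$. The stated weights minimize the source loss globally, and they also make any balancing penalty zero.

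The target has covariate values $X^{(1)},\dots,X^{(m)}$, where row $b$ of $X^{(a)}$ is $w_{ab}^\top$. Each $X^{(a)}$ is observed once in every group, with outcome 1 in group $a$ and 0 elsewhere.

These datasets produce the required matrices up to scale. In the full version, multiplying the covariates by $\sqrt2$ makes them integral. ∎

**Remark A.1.** Give the "true" matching weight $1/2$ for each original variable and $3/4$ for each slack variable. The resulting $z\in\mathcal B$ has $G_z=F$ for every formula. Using copies of one fixed unsatisfiable formula and $P_{ab}=mG_{ab}$ shows that the orders stated after Theorem 4.2 are sharp.

Next, take the diagonal construction and multiply the default value by $m$. A permutation with $J\ge1$ has at least half of its trace outside the support of $F$, so $d^2\ge1-1/\sqrt2$. In the soundness case, a permutation with $J=0$ has $2d^2\ge\epsilon_0/200$. This proves constant hardness without balance.

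### A.2 Proof of Theorem 4.2, Part 1

**Lemma A.2.** *Let $w$ be a bounded measurable $\mathbb R^N$-valued function on a bounded interval, and let $t$ be a $[0,1]$-valued step function with at most $q$ jumps. Some $\{0,1\}$-valued step function $f$ with at most $q+2N$ jumps satisfies $\int fw=\int tw$.*

*Proof.* First let the values of $t$ be multiples of $2^{-j}$, and use induction on $j$. For $j=0$ take $f=t$. Otherwise put $g=\mathbf 1\{t\ge1/2\}$ and $t'=2t-g$. Both jump only where $t$ does, and induction gives a function $f'$ for $t'$.

Apply Hobby–Rice to $(g-f')w$ to obtain $u$, and set
$$f_1=ug+(1-u)f',\qquad f_2=(1-u)g+uf'.$$
Both satisfy $\int f_iw=\frac12\int(g+f')w=\int tw$. Where $u$ does not jump, $f_1$ and $f_2$ together have the same jumps as $g$ and $f'$. Their total number of jumps is therefore at most $q+(q+2N)+2N$, so one of them has at most $q+2N$.

General $t$ follows by approximation, since $\{0,1\}$-valued step functions with at most $q+2N$ jumps form a compact subset of $L^1$. ∎

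**Reduction to few paths.** Replace $z$ by a vertex of the polytope $\{z'\in\mathcal B:P_{z'}=P_z\}$. Consider the bipartite graph formed by the entries with $0<z_e<1$. Each of its vertices has degree at least two.

The matrices supported on this graph with zero row and column sums form a space whose dimension is the cyclomatic number of the graph. This number is at most $N$. Otherwise some nonzero direction in that space would preserve $P_z$, and $z$ would not be a vertex.

Cut the graph at all vertices of degree at least three, and cut each component that is a cycle at one vertex. Call the resulting paths *threads*. A component with $v\ge1$ vertices of degree at least three and $q'$ threads has $q'\ge3v/2$, so its cyclomatic number is $q'-v+1\ge q'/3$. A cycle has one thread and cyclomatic number one. Hence there are $q\le3N$ threads in total.

Along a thread, the entries of $z$ alternate: they equal some $t$ on odd edges and $1-t$ on even edges. Lay all threads end to end on a line, with a unit interval $I_e$ for each edge. Then $t$ becomes a step function with at most $q$ jumps. On $I_e$, put $w=P_e$ if $e$ is odd and $w=-P_e$ if $e$ is even.

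**From a function to a permutation.** Let $f$ be $[0,1]$-valued with $\int fw=\int tw$. Put $y_e=\int_{I_e}f$ on odd edges, $y_e=1-\int_{I_e}f$ on even edges, and $y_e=z_e$ elsewhere. Then $P_y=P_z$.

Call a thread edge *good* if it is neither first nor last on its thread, and $f$ is identically 0 or identically 1 on the union of its interval and the two adjacent ones. Let $n_0$ be the number of other thread edges.

A good edge meets only its two neighbors, and their $y$-values equal $1-y_e$. So the good edges with $y_e=1$, together with the entries $z_e=1$, form a matching. Every row left unmatched meets a thread edge that is not good. We can therefore complete the matching to a permutation $\sigma$ with at most $n_0$ further pairs. Then $\sum_e|\sigma_e-y_e|\le2n_0$, and Powers–Størmer gives
$$H(P_\sigma,P_z)^2\le\|P_\sigma-P_y\|_1\le2n_0.$$
For the function of Lemma A.2, each jump spoils at most three edges. Hence $n_0\le2q+3(q+2N)\le21N$, which proves the existence claim.

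**The algorithm.** Maintain blocks of consecutive edges on which $f$ is constant, starting from the threads and $f=t$. A round has two steps.

1. Halve every block that has a fractional value and more than one edge.
2. While more than $N$ blocks are fractional, their integrals of $w$ are linearly dependent. Move their values along a dependence until one reaches 0 or 1.

Both steps preserve $\int fw$. A thread has at most $2m$ edges, so after $\lceil\log_2(2m)\rceil$ rounds every fractional block is a single edge. There are then at most $2q+N\lceil\log_2(2m)\rceil$ blocks. Only the first and last edges of a block can fail to be good, so $n_0=O(N\log m)$. ∎

### A.3 Proof of Theorem 4.2, Part 2

**Lemma A.3.** *Given $z\in\mathcal B$ and $\gamma\in(0,1)$, one can sample in polynomial time a matching $S$ with $\Pr(e\in S)=(1-\gamma)z_e$ such that, for all vectors $(v_e)$ in a Euclidean space,*
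$$\mathbb E\|v(S)-\mathbb Ev(S)\|^2\le\frac{9V}\gamma,\qquad\text{where } v(S)=\sum_{e\in S}v_e,\quad V=\sum_ez_e\|v_e\|^2 .$$

*Proof.* Using a Birkhoff decomposition, draw independent permutations $\pi_1,\dots,\pi_m$ with mean $z$. Obtain $U_j$ from $\pi_j$ by deleting each edge independently with probability $\gamma$.

Start from $S_0=\emptyset$. The symmetric difference $S_{j-1}\triangle U_j$ consists of alternating paths and cycles. On each of these components independently, with probability $1/j$, replace the edges of $S_{j-1}$ by those of $U_j$. The result $S_j$ is a matching, and
$$\mathbb E[\mathbf 1_{S_j}\mid S_{j-1},U_j]=(1-1/j)\mathbf 1_{S_{j-1}}+(1/j)\mathbf 1_{U_j}.$$
So every $S_j$ with $j\ge1$ has the stated marginals. We output $S=S_m$.

Put $\mu=\mathbb Ev(S)$, $Y_j=j(v(S_j)-\mu)$ and $\xi_j=v(S_j)-\mathbb E[v(S_j)\mid S_{j-1},U_j]$. Then
$$Y_j=Y_{j-1}+(v(U_j)-\mu)+j\xi_j,$$
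and the three terms on the right are orthogonal in $L^2$. By Cauchy–Schwarz, $\mathbb E\|v(U_j)-\mu\|^2\le mV$. Let $\Gamma(e)$ be the number of edges in the component of $e$. Independence of the swaps and Cauchy–Schwarz give
$$\mathbb E\|\xi_j\|^2\le\frac1j\,\mathbb E\sum_{e\in S_{j-1}\triangle U_j}\Gamma(e)\|v_e\|^2 .$$

Condition on $S_{j-1}$, on $\pi_j$, and on whether $e$ was deleted. Walk from $e$ in either direction. Every second edge belongs to $\pi_j$, and the walk stops at the first deleted one. The expected number of further edges in each direction is thus at most $2(1-\gamma)/\gamma+1$. So the conditional mean of $\Gamma(e)$ is at most $4/\gamma$.

Since $\Pr(e\in S_{j-1}\cup\pi_j)\le2z_e$, we get $\mathbb E\|\xi_j\|^2\le8V/(\gamma j)$. Summing over $j$ gives $\mathbb E\|Y_m\|^2\le m^2V(1+8/\gamma)$, which proves the lemma. ∎

We now prove Part 2. If $k>m/4$, every permutation has $H(P_\sigma,P_z)^2\le2m\le4\sqrt{km}$. Otherwise take $\gamma=\sqrt{k/m}\le1/2$, sample $S$, and complete it arbitrarily to a permutation $\sigma$.

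Put $Q=(1-\gamma)P_z$ and $P_S=\sum_{e\in S}P_e$. The range of $Q$ contains that of every $P_e$ with $z_e>0$, and we invert $Q$ on its range. Take $v_e=P_eQ^{-1/2}$. Since $P_e^2\preceq P_e$,
$$V\le\operatorname{tr}(Q^{-1}P_z)\le2k.$$
By (2) and Lemma A.3, $\mathbb E\,H(P_S,Q)^2\le18k/\gamma$.

The completion adds $\gamma m$ pairs on average. So Powers–Størmer gives $\mathbb E\,H(P_\sigma,P_S)^2\le\gamma m$, and also $H(Q,P_z)^2\le\gamma m$. By Minkowski's inequality,
$$\mathbb E\,H(P_\sigma,P_z)^2\le(\sqrt{18}+2)^2\sqrt{km}<40\sqrt{km}.\qquad∎$$

### A.4 Proof of Lemma 4.3

For a matrix $G$, let $G^\flat$ retain only its shared block and the diagonal block of each head. Then $\delta(\sigma)=d(F^\flat,G_\sigma^\flat)$.

Let $G$ be either $F$ or $G_\sigma/\tau(\sigma)$. Since $\sigma$ is a bijection, $G=\sum_bB_bB_b^\top$, where $B_b$ is supported on the shared rows and the rows of head $b$, and $\|B_b\|_F^2\le\kappa/m$. Split $[B_1\cdots B_m]$ into its $D$ shared rows $U$ and its head rows $V$. The matrix $V$ is block diagonal, so $\|V\|_{op}^2\le\kappa/m$ and $G^\flat=UU^\top\oplus VV^\top$.

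Let $\Pi$ be the orthogonal projection onto the row space of $U$. Its rank is at most $D$, so $\|V\Pi\|_F^2\le\kappa D/m$. Replacing $V$ by $V(I-\Pi)$ changes $G$ into
$$G'=UU^\top\oplus V(I-\Pi)V^\top.$$
Araki–Yamagami gives $H(G,G')\le\sqrt2\|V\Pi\|_F$, and Powers–Størmer gives $H(G',G^\flat)\le\|V\Pi\|_F$. Thus $H(G,G^\flat)\le(1+\sqrt2)\sqrt{\kappa D/m}$.

Applying this to both arguments of $d$ proves the lemma, with constant $2+\sqrt2$. ∎

### A.5 Proof of Theorem 4.4

We may assume $\kappa\le m$, since otherwise $\sqrt\kappa\rho\ge1$. As $\sqrt{D/m}\le\rho$, Lemma 4.3 lets us replace $d(F,G_\sigma)$ by $\delta(\sigma)$. Clearly $\min_z\delta(z)\le\min_\sigma\delta(\sigma)$.

**Rounding.** Fix $z\in\mathcal B$. Put $s=\tau(z)^{-1/2}\le1$ and $\ell_{ab}=H(K_b,s^2K_{ab})^2$. Expanding the squares, and using that the columns of $z$ sum to one, gives
$$2\delta(z)^2=H(T,s^2T_z)^2+\ell_z.\tag4$$
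Define the $(D+2)\times(D+2)$ matrices
$$P_{ab}=s^2T_{ab}\ \oplus\ \ell_{ab}\ \oplus\ s^2\operatorname{tr}G_{ab}.\tag5$$
Since $\ell_{ab}\le\operatorname{tr}K_b+\operatorname{tr}K_{ab}$, each has trace at most $3\kappa/m$. Their span has dimension at most $3D^2$, and at most $3D$ in the diagonal version. After rescaling, Theorem 4.2 yields a permutation with
$$\zeta:=H(P_\sigma,P_z)\le C\sqrt\kappa\,\rho.$$

By (4) and the triangle inequality on the first two blocks of (5),
$$H(F^\flat,s^2G_\sigma^\flat)=\big(H(T,s^2T_\sigma)^2+\ell_\sigma\big)^{1/2}\le\sqrt2\,\delta(z)+\zeta.$$
The last block of (5) controls the normalization:
$$H\big(s^2G^\flat_\sigma,\ G^\flat_\sigma/\tau(\sigma)\big)=\big|s\sqrt{\tau(\sigma)}-1\big|\le\zeta.$$
Hence $\delta(\sigma)\le\delta(z)+\sqrt2\,\zeta$, which proves the first inequality of the theorem. The algorithmic parts of Theorem 4.2 give the stated bound for finding $\sigma$ in the same way, once $z$ is nearly optimal.

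**Solving the relaxation.** Let $A(z)=\Psi(z)/\sqrt{\tau(z)}\in[0,1]$, and let $z^*$ maximize $A$. For every real $s$,
$$2s\Psi(z)-s^2\tau(z)=A(z)^2-\tau(z)\big(s-\Psi(z)/\tau(z)\big)^2 .$$
Some grid point of Algorithm 1 lies within $m^{-2}$ of $\Psi(z^*)/\tau(z^*)\in[0,1]$. Since $\tau\le m$, the algorithm finds $\hat z$ with $A(\hat z)^2\ge A(z^*)^2-2/m^2$. It follows that $A(z^*)-A(\hat z)\le\sqrt2/m$, and so
$$\delta(\hat z)\le\delta(z^*)+2/\sqrt m\le\delta(z^*)+2\rho.$$
Each of the $m^2+1$ subproblems is a concave maximization over $\mathcal B$ to inverse-polynomial accuracy. The ellipsoid method solves it in polynomial time. ∎

### A.6 Proof of Corollary 5.1

Project the shared part of every gradient by $\Pi$. The new instance has $r$ shared dimensions and is $2\kappa$-balanced.

Let $G=BB^\top$ be $F$ or any $G_\sigma$. The projection changes $B$ by at most $\sqrt{\eta\operatorname{tr}G}$ in Frobenius norm. By Araki–Yamagami, $G^{1/2}$ changes by at most $\sqrt{2\eta\operatorname{tr}G}$. Its normalization to unit Frobenius norm therefore changes by at most $2\sqrt{2\eta}$. Hence CITA changes by at most $4\sqrt\eta$, and Theorem 4.4 applies to the projected instance. ∎
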